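# Weak Stationarity without a Norm: the Extended Extremal Principle in Projectively Asplund Fréchet Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Asplund space, a finite system of closed sets is weakly stationary if and only if it satisfies the generalized Euler equation. We prove this equivalence in every Fréchet space that is a projective limit of Asplund spaces, and in every complete nuclear space. Balls are replaced by bounded sets, and Fréchet normals are computed in the local Banach spaces. Among Fréchet spaces, the stated class is exactly the one in which the equivalence holds. For closed-graph mappings between Fréchet spaces of this class, we characterize regularity by dual estimates that allow a loss of derivatives.

**Keywords:** nonsmooth analysis, extremal principle, normal cones, set-valued mappings, Fréchet spaces, Asplund spaces

## 1 Introduction

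The extremal principle [14, 17] says that closed sets which can be pulled apart by arbitrarily small shifts satisfy a *generalized Euler equation*: they have nontrivial normals whose sum is almost zero. Kruger [11] found the primal property equivalent to this equation and called it *weak stationarity*. His main result [11, Theorem 1] compares a primal constant $\hat\theta$ with a dual constant $\eta$. One always has $\hat\theta\le\eta$. For closed sets in an Asplund space, $\eta\le\hat\theta/(1-\hat\theta)$ when $\hat\theta<1$.

These estimates were later sharpened to $\hat\theta=\eta$ [12]. There are now versions for infinite systems [13], nonintersecting sets [1, 21], general product norms [3] and sequences of base points [4]. All of them need a norm. For locally convex spaces we know of extremal principles only in the convex case [16]. One obstacle is that in a Fréchet space even a proper closed convex set may have no support points [10].

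We remove the requirement that the space be normable. The obstacle is avoided by taking normals to the closures of the sets in the Banach spaces associated with continuous seminorms. Call a space *projectively Asplund* if its topology is given by a directed family of seminorms for which these Banach spaces are Asplund. We prove the following.

- For closed sets, weak stationarity is equivalent to the generalized Euler equation in every projectively Asplund space that is either Fréchet or semi-Montel (Theorem 1 and Corollary 1.1). This covers $C^\infty$, $\mathcal S$, $\mathcal D$, $\mathcal D'$, $\mathbb R^{\mathbb N}$ and $L^r_{\rm loc}$ with $1<r<\infty$. In a Banach space the definitions reduce to those of [11], and the theorem gives $\hat\theta=\eta$.
- In every Fréchet space that is not projectively Asplund, the equivalence fails (Theorem 3).
- For closed-graph mappings between projectively Asplund Fréchet spaces, regularity is equivalent to a family of dual estimates (Theorem 2).

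The closest work on mappings is Ekeland's inverse function theorem in Fréchet spaces [6] and its set-valued versions [9, 18]. Those results assume that the linearized problems are solvable with suitable bounds. Our conditions concern normals, and they are necessary as well as sufficient.

The proofs use a geometric form of the Clarke–Ledyaev mean value inequality [2], together with the category and iteration arguments of the open mapping theorem (cf. [19]). The results do not follow by testing weak stationarity in each local Banach space, since that test can give the wrong answer in either direction (Section 6).

Section 2 defines the normals and contains two lemmas. Sets are treated in Section 3 and mappings in Section 4. Section 5 shows that the assumption on the space is necessary.

All spaces are real, Hausdorff and locally convex. We denote by $\mathcal P(X)$ the set of continuous seminorms on $X$. A *disk* is a nonempty bounded absolutely convex set. For $p\in\mathcal P(X)$, a disk $U$ and $x^*\in X^*$, put
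$$p(U)=\sup_{u\in U}p(u),\qquad |x^*|_U=\sup_{u\in U}\langle x^*,u\rangle,\qquad p^*(x^*)=\sup_{p(x)\le1}\langle x^*,x\rangle\in[0,\infty].$$
The seminorms $|\cdot|_U$ define the strong topology of $X^*$. Products carry maximum seminorms, and $B$ is the closed unit ball of a normed space.

## 2 Strict normals in locally convex spaces

For a subset $S$ of a Banach space $E$ and $\xi\in S$, the *Fréchet normal cone* is
$$N(\xi|S)=\{x^*\in E^*:\ \langle x^*,y-\xi\rangle\le o(\|y-\xi\|)\ \text{ for } y\in S\}.$$
The normal cone to a finite product of sets is the product of their normal cones.

For $p\in\mathcal P(X)$, the *local Banach space* $X_p$ is the completion of $(X/\ker p,\,p)$. We use the same symbol for a point of $X$ and its image in $X_p$, and identify $X_p^*$ with $\{x^*\in X^*:p^*(x^*)<\infty\}$. If $q\ge p$, then $p$ extends continuously to $X_q$. The closure of the image of $\Omega\subset X$ in $X_q$ is denoted by $\Omega^q$.

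**Definition 1.** A seminorm $p\in\mathcal P(X)$ is *Asplund* if $X_p$ is an Asplund space. The space $X$ is *projectively Asplund* if every continuous seminorm is dominated by an Asplund one.

Examples are countable products of Asplund spaces, $W^{m,r}_{\rm loc}$ with $1<r<\infty$, and $\bigcap_mH^m(\mathbb R^d)$. Nuclear spaces are projectively Asplund because their topology is given by Hilbert seminorms. Complete nuclear spaces are also *semi-Montel*, that is, their bounded sets are relatively compact (see [15]).

For $x^\circ\in\Omega$ and $p\in\mathcal P(X)$, define the *strict normal cone*
$$\hat N_p(x^\circ|\Omega)=\bigcup\{N(\xi|\Omega^q):\ q\in\mathcal P(X),\ q\ge p,\ \xi\in\Omega^q,\ p(\xi-x^\circ)<1\}\subset X^*.\tag{1}$$
It decreases as $p$ increases. If $X$ is Banach and $p=\|\cdot\|/\delta$, every $q$ in (1) is an equivalent norm. Then (1) is the strict $\delta$-normal cone of [11], with an open ball in place of a closed one.

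The point $\xi$ in (1) need not come from $X$, and this cannot be avoided (Example 1). However, it can be replaced by a point of $\Omega$ at the cost of a small error on a prescribed bounded set.

**Proposition 1.** *Let $X$ be sequentially complete, $\Omega$ closed and $x^*\in\hat N_p(x^\circ|\Omega)$. For every disk $D$ and $\varepsilon>0$ there is $\omega\in\Omega$ with $p(\omega-x^\circ)<1$ such that, for all small $t>0$,*
$$\langle x^*,\omega'-\omega\rangle\le\varepsilon t\quad\text{for all }\omega'\in\Omega\cap(\omega+tD).$$

*Proof.* Let $x^*\in N(\xi|\Omega^q)$ as in (1). We may assume that $D$ is closed. Its span $X_D$, with the gauge $\|\cdot\|_D$, is then a Banach space. Put $\gamma=\varepsilon/(q(D)+1)$. Choose a positive $r<1-p(\xi-x^\circ)$ such that
$$h(x)=\gamma q(x-\xi)-\langle x^*,x-\xi\rangle$$
is nonnegative on $S=\{x\in\Omega:q(x-\xi)\le r\}$.

Take $\omega_0\in S$ and apply Ekeland's principle [5] on $S\cap(\omega_0+X_D)$. It gives a point $\omega$ that minimizes $h+\gamma\|\cdot-\omega\|_D$ on this set and satisfies $\gamma\|\omega-\omega_0\|_D\le h(\omega_0)$. If $q(\omega_0-\xi)$ is small enough, then $q(\omega-\xi)<r$. For small $t$, every $\omega'\in\Omega\cap(\omega+tD)$ therefore lies in $S$. Minimality gives $\langle x^*,\omega'-\omega\rangle\le\gamma tq(D)+\gamma t=\varepsilon t$. □

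We use the Banach space extremal principle [17] in the following form. Let $S_1,S_2$ be closed subsets of an Asplund space, let $y_0\in S_1\cap S_2$, and suppose that $S_1\cap(S_2+c_k)=\emptyset$ for some sequence $c_k\to0$. Then for every $\gamma>0$ there are $y_j\in S_j$ and $y_j^*\in N(y_j|S_j)$, $j=1,2$, with
$$\|y_j-y_0\|<\gamma,\qquad\|y_1^*\|+\|y_2^*\|=1,\qquad\|y_1^*+y_2^*\|<\gamma.\tag{2}$$

The first lemma is a form of the mean value inequality of [2]. We include a proof based on the Bishop–Phelps ordering.

**Lemma 1.** *Let $S$ be a closed subset of an Asplund space, $\xi\in S$, and $C$ a nonempty bounded convex set with $\operatorname{dist}(\xi+C,S)>0$. For every $\varepsilon>0$ there are $y\in S$ and $y^*\in N(y|S)$ such that*
$$\operatorname{dist}(y,\,\xi+[0,1]C)<\varepsilon,\qquad\inf_{c\in C}\langle y^*,c\rangle>0.$$

*Proof.* Assume $\xi=0$ and take $0<r<\min\{\varepsilon/2,\operatorname{dist}(C,S)\}$. The set $D=\operatorname{cl}(C+rB)$ misses $S$ and lies in $LB$ for some $L$. Order the closed set
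$$\{(t,y):0\le t\le1,\ y\in S\cap tD\},$$
which contains $(0,0)$, by declaring $(t,y)\preceq(t',y')$ if $t\le t'$ and $y'-y\in(t'-t)D$. This relation implies $\|y'-y\|\le L(t'-t)$, so every chain converges to an upper bound. Let $(t_0,y_0)$ be a maximal element. Then $t_0<1$ and
$$S\cap(y_0+sD)=\emptyset\quad\text{for }0<s\le1-t_0.$$

Put $s_0=(1-t_0)/2$ and $K=y_0+[0,s_0]D$. This set is closed and convex, and $S\cap(K+\tau c)=\emptyset$ for $c\in C$ and $0<\tau\le s_0$. Apply (2) with $S_1=S$ and $S_2=K$.

By convexity, $\langle y_2^*,y_0+s_0(c+rb)-y_2\rangle\le0$ for all $c\in C$ and $b\in B$. Also $\|y_2^*\|\ge(1-\gamma)/2$. Hence
$$\langle y_1^*,c\rangle\ge-\langle y_2^*,c\rangle-\gamma L\ge r(1-\gamma)/2-\gamma/s_0-\gamma L\qquad(c\in C).$$
For small $\gamma$, the pair $y=y_1$, $y^*=y_1^*$ has the required properties. □

The second lemma is the iteration behind the open mapping theorem, carried out for one fixed right-hand side (cf. [19]).

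**Lemma 2.** *Let $X,Y$ be Fréchet spaces, let $F:X\rightrightarrows Y$ have closed graph, and let $O\subset X$ and $\bar y\in Y$. Suppose that for every neighborhood $V'$ of zero in $X$ there is a neighborhood $W$ of $\bar y$ such that*
$$x\in O,\quad F(x)\cap W\ne\emptyset\quad\Longrightarrow\quad\bar y\in\operatorname{cl}F(x+V').\tag{3}$$
*If $\bar y\in\operatorname{cl}F(M)$ and $V$ is a neighborhood of zero with $M+V\subset O$, then $\bar y\in F(M+V)$.*

*Proof.* Choose seminorms $p_1\le p_2\le\cdots$ defining the topology of $X$, with $\{p_1\le1\}\subset V$. Let $W_k$ correspond in (3) to $V_k=\{p_k\le2^{-k}\}$. Shrinking these sets, we may assume that they form a decreasing base at $\bar y$.

Take $x_1\in M$ and $y_1\in F(x_1)\cap W_1$. By (3), choose successively $x_{k+1}\in x_k+V_k$ and $y_{k+1}\in F(x_{k+1})\cap W_{k+1}$. This is possible because $p_1(x_k-x_1)\le1$, so that $x_k\in O$. The sequence $x_k$ converges to some $x\in x_1+V$, and $y_k\to\bar y$. Thus $\bar y\in F(x)$. □

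## 3 Weak stationarity of systems of sets

Let $\Omega_1,\dots,\Omega_n\subset X$, $n>1$, and $x^\circ\in\bigcap_i\Omega_i$.

**Definition 2.** The system is *locally extremal* at $x^\circ$ if there is a neighborhood $O$ of $x^\circ$ such that every neighborhood of zero in $X^n$ contains a point $a$ with $\bigcap_i(\Omega_i-a_i)\cap O=\emptyset$.

In [11], one ball measures both the shifts and the distance to the new intersection. We use two disks, $A\subset X^n$ and $U\subset X$. Let $\hat\theta_{A,U}$ be the supremum of all $\alpha\ge0$ for which there are $p\in\mathcal P(X)$ and $\delta>0$ such that
$$\Big(\bigcap_{i=1}^n(\Omega_i-\omega_i-a_i)\Big)\cap(\rho U+V)\ne\emptyset\tag{4}$$
whenever $\omega_i\in\Omega_i$, $p(\omega_i-x^\circ)<1$, $0<\rho\le\delta$, $a\in\alpha\rho A$, and $V$ is a neighborhood of zero. Thus the intersection must be at distance zero from $\rho U$. If $U$ is compact and the sets are closed, $V$ can be omitted.

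**Definition 3.** The system is *weakly stationary* at $x^\circ$ if there is a disk $A$ such that $\hat\theta_{A,U}=0$ for every disk $U$. It is weakly stationary *along a direction* if $A$ can be chosen to be a segment $[-a,a]$.

**Proposition 2.** *If $X$ is metrizable, a locally extremal system is weakly stationary.*

*Proof.* There are an absolutely convex neighborhood $V$ of zero and a sequence $a^k\to0$ with $\bigcap_i(\Omega_i-x^\circ-a^k_i)\cap2V=\emptyset$. By metrizability there are $\rho_k\downarrow0$ with $a^k/\rho_k^2\to0$. Let $A$ be the absolutely convex hull of the latter sequence. For any $\alpha>0$ and any disk $U$, we have $a^k\in\alpha\rho_kA$ and $\rho_kU\subset V$ for large $k$. So (4) fails with $\omega_i=x^\circ$ and $\rho=\rho_k$. □

The dual constant is
$$\eta_{A,U}=\sup_{p\in\mathcal P(X)}\inf\Big\{\Big|\sum_{i=1}^nx_i^*\Big|_U:\ x_i^*\in\hat N_p(x^\circ|\Omega_i),\ |(x_1^*,\dots,x_n^*)|_A=1\Big\},\tag{5}$$
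where $\inf\emptyset=+\infty$.

**Definition 4.** The system satisfies the *generalized Euler equation* at $x^\circ$ if there is a disk $A$ such that $\eta_{A,U}=0$ for every disk $U$. It satisfies the equation *along a direction* if $A$ can be chosen to be a segment.

In other words, the equation asks for a net of tuples of normals, eventually in $\prod_i\hat N_p(x^\circ|\Omega_i)$ for every $p$, whose sums tend strongly to zero while the tuples do not.

In a Banach space, $\hat\theta_{B^n,B}$ and $\eta_{B^n,B}$ are the constants (13) and (16) of [11]. The set $V$ in (4) does not affect the first constant, since it can be absorbed by an arbitrarily small relative increase of $\rho$. Every disk lies in a ball, so the weak stationarity and Euler equation defined here are those of [11].

**Theorem 1.** *(a) For all disks $A$ and $U$, one has $\hat\theta_{A,U}\le\eta_{A,U}$.*

*(b) If $X$ is projectively Asplund, the sets are closed and $U$ is relatively compact, then $\hat\theta_{A,U}=\eta_{A,U}$.*

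*(c) Let $X$ be a projectively Asplund Fréchet space and let the sets be closed. If the generalized Euler equation holds along no direction, then $\hat\theta_{A,U}=\eta_{A,U}$ for all disks $A$ and $U$, and the system is not locally extremal at $x^\circ$.*

*Proof.* We write $x^*=(x_1^*,\dots,x_n^*)$ and $\langle x^*,a\rangle=\sum_i\langle x_i^*,a_i\rangle$.

(a) Let $0<\alpha<\hat\theta_{A,U}$, and take $p,\delta$ as in (4). Consider normals $x_i^*\in N(\xi_i|\Omega_i^{q_i})$ with $q_i\ge p$ and $p(\xi_i-x^\circ)<1$. Fix $a\in A$.

For small $\rho$, choose $\omega_i\in\Omega_i$ with $q_i(\omega_i-\xi_i)<\rho^2$. Then $p(\omega_i-x^\circ)<1$. By (4) there are $u\in U$ and $v$ with $\max_iq_i(v)<\rho^2$ such that
$$\omega_i'=\omega_i+\alpha\rho a_i+\rho u+v\in\Omega_i\qquad(i=1,\dots,n).$$
Since $U$ is bounded, $q_i(\omega_i'-\xi_i)=O(\rho)$. Hence $\sum_i\langle x_i^*,\omega_i'-\xi_i\rangle\le o(\rho)$. Divide by $\rho$, let $\rho\downarrow0$, and take the supremum over $a\in A$. This gives
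$$\alpha|x^*|_A\le\Big|\sum_ix_i^*\Big|_U\quad\text{for all }x_i^*\in\hat N_p(x^\circ|\Omega_i).\tag{6}$$
Thus $\alpha\le\eta_{A,U}$.

For (b) and (c), put $Jx=(x,\dots,x)$ and
$$F(x)=(\Omega_1-x)\times\dots\times(\Omega_n-x).$$
This mapping has closed graph, and (4) says that $\omega+a\in F(\rho U+V)$. Call $a\in X^n$ *$p$-compatible* with a disk $D\subset X$ if
$$|\langle x^*,a\rangle|\le\Big|\sum_ix_i^*\Big|_D\quad\text{for all }x_i^*\in\hat N_p(x^\circ|\Omega_i).$$
Compatibility is preserved when $p$ increases. We claim that if $a$ is $p$-compatible with $D$, then
$$\omega\in F(0),\quad p(\omega-Jx^\circ)+p(a)+p(D)<1\quad\Longrightarrow\quad\omega+a\in\operatorname{cl}F(D).\tag{7}$$

Suppose the conclusion fails. Then for some Asplund seminorm $q\ge p$, the set $\omega+a+JD$ has positive distance from $\prod_i\Omega_i^q$ in $X_q^n$. Apply Lemma 1 with $C=a+JD$ and with $\varepsilon$ smaller than the gap in the strict inequality in (7). We obtain normals $x_i^*\in N(\xi_i|\Omega_i^q)$ with $p(\xi_i-x^\circ)<1$ and
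$$\langle x^*,a\rangle-\Big|\sum_ix_i^*\Big|_D>0.$$
This contradicts compatibility and proves (7).

Now let $0<\alpha<\eta_{A,U}$. By homogeneity, (6) holds for all sufficiently large $p$. Fix such a $p$ and choose $\delta>0$ with $\delta(\alpha p(A)+p(U))<1/2$. Every $a\in\alpha\rho A$ is $p$-compatible with $\rho U$. By (7),
$$\omega+a\in\operatorname{cl}F(\rho U)\quad\text{if }\ \omega\in F(0),\ \ p(\omega-Jx^\circ)<\tfrac12,\ \ 0<\rho\le\delta,\ \ a\in\alpha\rho A.\tag{8}$$
It remains to remove the closure.

(b) Since $\operatorname{cl}U$ is compact and the graph is closed, $\operatorname{cl}F(\rho U)\subset F(\rho\operatorname{cl}U)$. Also $\rho\operatorname{cl}U\subset\rho U+V$ for every neighborhood $V$ of zero. So (8) gives (4) with the seminorm $2p$, and $\alpha\le\hat\theta_{A,U}$.

(c) By assumption, for every $a\in X^n$ there is a disk $D$ with $\eta_{[-a,a],D}>0$. Hence $a$ is $p'$-compatible with a multiple of $D$ for some $p'$. The set $\mathcal P(X)$ has a cofinal sequence. Baire's theorem therefore gives $p_0$ such that the set $L$ of points that are $p_0$-compatible with some disk is nonmeager in $X^n$.

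We show that for every neighborhood $V$ of zero in $X$ there is a neighborhood $W\subset\{p_0<1/4\}$ of zero in $X^n$ such that
$$\omega+W\subset\operatorname{cl}F(V)\quad\text{if }\ \omega\in F(0),\ \ p_0(\omega-Jx^\circ)<\tfrac12.\tag{9}$$
Choose $q\ge4p_0$ with $\{q<1\}\subset V$. Let $E$ be the set of points that are $p_0$-compatible with some disk $D$ satisfying $q(D)<1$. Support functions add under sums of disks, so $E$ is absolutely convex. Since $L=\bigcup_{m\ge1}mE$, the closure of $E$ is a neighborhood of zero.

Put $W=\{a\in\operatorname{cl}E:q(a)<1\}$. For $a\in E\cap W$ and a corresponding disk $D$, we have $D\subset V$ and $p_0(a)+p_0(D)<1/2$. Thus (7) gives $\omega+a\in\operatorname{cl}F(V)$. Such points $a$ are dense in $W$, which proves (9).

Next we verify the hypothesis of Lemma 2 for $O=\{p_0<1/8\}$ and any $\bar y$ with $p_0(\bar y-Jx^\circ)<1/8$. Given $V$, take $W$ from (9). Let $x\in O$, $y\in F(x)$ and $\bar y-y\in W$. Then $\omega=y+Jx$ belongs to $F(0)$ and $p_0(\omega-Jx^\circ)<1/2$. By (9), $\bar y+Jx\in\operatorname{cl}F(V)$, that is, $\bar y\in\operatorname{cl}F(x+V)$.

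Choose the seminorm in (8) so that $p\ge8p_0$. Then $\bar y=\omega+a$ satisfies $p_0(\bar y-Jx^\circ)<1/8$, and $p_0(\rho U)<1/16$. For every neighborhood $V\subset\{p_0<1/16\}$ of zero, Lemma 2 with $M=\rho U$ gives $\omega+a\in F(\rho U+V)$. Hence $\alpha\le\hat\theta_{A,U}$.

Finally, for any such $V$, apply (9) with $\omega=Jx^\circ$ and Lemma 2 with $M=V$. They give $Jx^\circ+a\in F(V+V)$ for all $a$ in a neighborhood of zero. So the system is not locally extremal. □

**Corollary 1.1 (Extended extremal principle).** *Let $X$ be projectively Asplund and either Fréchet or semi-Montel. A finite system of closed sets is weakly stationary at a common point if and only if it satisfies the generalized Euler equation there. The same equivalence holds with "along a direction" added on both sides.*

*Proof.* The Euler equation implies weak stationarity by (a). If either form of the equation fails, then it holds along no direction. By (b) or (c), the primal and dual constants agree for all disks, so the corresponding form of weak stationarity fails. □

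**Corollary 1.2.** *In a projectively Asplund Fréchet space, a locally extremal finite system of closed sets satisfies the generalized Euler equation along a direction.*

*Remark 1.* Let $X$ be an Asplund space, $A=B^n$ and $U=B$. For closed sets, $\hat\theta_{A,U}=\eta_{A,U}$ follows from (a) when $\eta_{A,U}=0$ and from (c) otherwise. Thus Theorem 1 contains [11, Theorem 1] and its refinement in [12].

## 4 Weak stationarity of set-valued mappings

Let $F:X\rightrightarrows Y$ and $(x^\circ,y^\circ)\in\operatorname{gph}F$. For mappings we can work with one seminorm at a time and let the estimates depend on the right-hand side.

Denote by $G^{p,r}$ the closure of the image of $\operatorname{gph}F$ in $X_p\times Y_r$, and put $d_p(x,M)=\inf_{x'\in M}p(x-x')$. Fix $p_0\in\mathcal P(X)$ and set $O_t=\{x:p_0(x-x^\circ)<t\}$. For $t>0$, $\bar y\in Y$, a continuous seminorm $p\ge p_0$ and $q\in\mathcal P(Y)$, consider two conditions.

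**$P_t(\bar y,p,q)$:** there is a neighborhood $W$ of $\bar y$ such that
$$d_p(x,F^{-1}(y'))\le q(y'-y)\quad\text{for all }y,y'\in W,\ x\in F^{-1}(y)\cap O_t.\tag{10}$$

**$D_t(\bar y,p,q)$:** there is $s\in\mathcal P(Y)$ such that
$$q^*(y^*)\le p^*(x^*)\tag{11}$$
whenever $r\in\mathcal P(Y)$, $r\ge s$, and $(x^*,y^*)$ is a Fréchet normal to $G^{p,r}$ at a point $(\xi,\zeta)$ with $p_0(\xi-x^\circ)<t$ and $s(\zeta-\bar y)<1$.

In function spaces $q$ may involve more derivatives than $p$.

**Definition 5.** The mapping $F$ is *regular* at $(x^\circ,y^\circ)$ if there are $p_0$, $t$ and an open neighborhood $Y_0$ of $y^\circ$ such that, for every $\bar y\in Y_0$ and $p\ge p_0$, condition $P_t(\bar y,p,q)$ holds for some $q$. Otherwise $F$ is *weakly stationary* there. The *generalized multiplier rule* holds if no such $p_0,t,Y_0$ exist with $D_t$ in place of $P_t$.

In Banach spaces, regularity is the Aubin property of $F^{-1}$, which is equivalent to the covering property of $F$. So these notions agree with Definitions 7 and 8 of [11].

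**Theorem 2.** *(a) $P_t(\bar y,p,q)$ implies $D_t(\bar y,p,q)$.*

*(b) Let $X,Y$ be projectively Asplund Fréchet spaces, $\operatorname{gph}F$ closed and $Y_0\subset Y$ open. Suppose that for every $\bar y\in Y_0$ and every Asplund $p\ge p_0$, condition $D_t(\bar y,p,q)$ holds for some $q$. Then every such triple $(\bar y,p,q)$ satisfies $P_{t'}(\bar y,p,q)$ for all $t'\in(0,t)$.*

*Proof.* (a) Choose $s$ with $\{y:s(y-\bar y)<1\}\subset W$. Take $r$, $(\xi,\zeta)$ and $(x^*,y^*)$ as in $D_t$, and fix $v\in Y$. For small $\rho$, choose $(x,y)\in\operatorname{gph}F$ within $\rho^2$ of $(\xi,\zeta)$ in $X_p\times Y_r$. Then $x\in O_t$ and $y,\,y+\rho v\in W$.

By (10) there is $x'\in F^{-1}(y+\rho v)$ with $p(x'-x)\le\rho q(v)+\rho^2$. Testing the normal at $(x',y+\rho v)$ and letting $\rho\downarrow0$ gives $\langle y^*,v\rangle\le p^*(x^*)q(v)$. Since $v$ is arbitrary, (11) follows.

(b) Fix $t''\in(t',t)$, and let $D_t(\bar y,p,q)$ hold with $p$ Asplund. Put
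$$W=\{y:\ s(y-\bar y)<1,\ q(y-\bar y)<(t-t'')/2\}.$$
We claim that for $y,y'\in W$, $x\in F^{-1}(y)\cap O_{t''}$ and $\lambda>q(y'-y)$,
$$y'\in\operatorname{cl}F(x+\{p<\lambda\}).\tag{12}$$

Take an Asplund seminorm $r\ge s$ and the set $C=\big(q(y'-y)B\big)\times\{y'-y\}$ in $X_p\times Y_r$. All points $(\xi,\zeta)$ within a sufficiently small distance of $(x,y)+[0,1]C$ satisfy $p_0(\xi-x^\circ)<t$ and $s(\zeta-\bar y)<1$. If $(x,y)+C$ had positive distance from $G^{p,r}$, Lemma 1 would give a normal at such a point with
$$\langle y^*,y'-y\rangle>q(y'-y)\,p^*(x^*).$$
This contradicts (11). So the distance is zero for every such $r$, which proves (12).

Next, the hypothesis of Lemma 2 holds for $O=O_{t''}$ at every point $y'\in Y_0$. Indeed, given $V'$, choose an Asplund $p'\ge p_0$ with $\{p'<1\}\subset V'$, and a seminorm $q'$ for which $D_t(y',p',q')$ holds. Apply (12) to this triple with $\lambda=1$, after intersecting its neighborhood with $\{y:q'(y-y')<1\}$. This gives (3).

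Return to $(\bar y,p,q)$. Shrink $W$ so that $W\subset Y_0$ and $q(y'-y)<t''-t'$ for $y,y'\in W$. Let $y,y'\in W$ and $x\in F^{-1}(y)\cap O_{t'}$, and choose
$$q(y'-y)<\lambda<\lambda'<t''-t'.$$
Put $M=x+\{p<\lambda\}$ and $V=\{p<\lambda'-\lambda\}$. Then $M+V\subset O_{t''}$, so (12) and Lemma 2 give $y'\in F(M+V)$. Thus $d_p(x,F^{-1}(y'))\le\lambda'$. Letting $\lambda'\downarrow q(y'-y)$ proves $P_{t'}(\bar y,p,q)$. □

Condition $P_t$ is preserved when $p$ decreases, so it suffices to check it for Asplund seminorms. We obtain the following.

**Corollary 2.1.** *A closed-graph mapping between projectively Asplund Fréchet spaces is weakly stationary at a point of its graph if and only if the generalized multiplier rule holds there.*

*Remark 2.* The Asplund property enters Theorems 1 and 2 only through (2), which holds for convex sets in every Banach space [16]. It can therefore be dropped when the sets, or the graph, are convex. For a continuous linear operator $T$, (11) reads $q^*(y^*)\le p^*(T^*y^*)$. Corollary 2.1 then becomes the classical surjectivity criterion in Fréchet spaces [15, §26].

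*Remark 3.* The estimates of Section 3 are uniform over a neighborhood, as are those of [6]. Definition 5 allows them to vary with $\bar y$. In particular, a mapping with a local inverse that is continuously differentiable in the sense of [8] is regular. We do not claim to recover the Nash–Moser theorem, because (11) concerns the closures $G^{p,r}$ and not just the derivatives at points of $X$.

## 5 Necessity of the assumption on the space

The next theorem extends the extremal characterization of Asplund spaces due to Mordukhovich and Shao [17].

We use the following factorization theorem ([20]; see also [7, Section 1.4]). Let $T:E\to G$ be a bounded operator between Banach spaces. Suppose that every nonempty subset of $T^*(B_{G^*})$ has nonempty relatively weak* open subsets of arbitrarily small norm diameter. Then $T$ factors through an Asplund space.

**Theorem 3.** *For a Fréchet space $X$, the following assertions are equivalent:*

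*(a) $X$ is projectively Asplund;*

*(b) for finite systems of closed sets in $X$, weak stationarity is equivalent to the generalized Euler equation;*

*(c) every locally extremal pair of closed sets in $X$ satisfies the generalized Euler equation.*

*Proof.* Corollary 1.1 gives (a)⇒(b), and Proposition 2 gives (b)⇒(c).

Suppose that (a) fails. Take $p\in\mathcal P(X)$ dominated by no Asplund seminorm, and a cofinal sequence $q_m\ge p$ in $\mathcal P(X)$. No canonical map $X_{q_m}\to X_p$ factors as $T_2T_1$ through an Asplund space, since $x\mapsto\|T_2\|\,\|T_1x\|$ would then be an Asplund seminorm dominating $p$.

By the factorization theorem, there are nonempty sets $\Delta_m\subset\{p^*\le1\}$ and numbers $\varepsilon_m>0$ such that every nonempty relatively weak* open subset of $\Delta_m$ has $q_m^*$-diameter greater than $\varepsilon_m$. This property is preserved if $\Delta_m$ is replaced by $\Delta_m\cup(-\Delta_m)$, so we assume that $\Delta_m$ is symmetric. Put
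$$f_m(x)=\sup_{x^*\in\Delta_m}\langle x^*,x\rangle,\qquad f=\sum_{m\ge1}2^{-m}f_m.$$
Then $f$ is a nonzero seminorm and $f\le p$.

Let $q\ge p$ be a continuous seminorm and $\xi\in X_q$. Choose $m$ with $q\le q_m$, so that $q^*\ge q_m^*$. For $t>0$, the slice
$$\{x^*\in\Delta_m:\langle x^*,\xi\rangle>f_m(\xi)-t\varepsilon_m/4\}$$
has $q^*$-diameter greater than $\varepsilon_m$. Thus it contains $x_1^*,x_2^*$ with $\langle x_1^*-x_2^*,h\rangle>t\varepsilon_m$ for some $h$ with $q(h)=t$. It follows that $f_m(\xi+h)+f_m(\xi-h)-2f_m(\xi)>t\varepsilon_m/2$. The other summands of $f$ are convex, so
$$\limsup_{h\to0\text{ in }X_q}\frac{f(\xi+h)+f(\xi-h)-2f(\xi)}{q(h)}>0.\tag{13}$$

Choose $x^\circ$ with $f(x^\circ)=1$. The closed sets $\Omega_1=\{f\ge1\}$ and $\Omega_2=\{x^\circ\}$ are locally extremal at $x^\circ$. For $q\ge p$ we have $\Omega_1^q=\{\xi\in X_q:f(\xi)\ge1\}$.

Suppose that $0\ne x^*\in N(\xi|\Omega_1^q)$. Then $f(\xi)=1$. Also $\langle x^*,\xi\rangle\le0$, because $t\xi\in\Omega_1^q$ for $t\ge1$. The points $(\xi+h)/f(\xi+h)$ belong to $\Omega_1^q$ and differ from $\xi$ by $O(q(h))$. Testing the normal at these points gives
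$$\langle x^*,h\rangle-\big(f(\xi+h)-1\big)\langle x^*,\xi\rangle\le o(q(h)).$$
If $\langle x^*,\xi\rangle=0$, this forces $x^*=0$. Otherwise, adding the inequalities for $h$ and $-h$ contradicts (13).

Therefore $\hat N_p(x^\circ|\Omega_1)=\{0\}$. For any disk $A\subset X^2$, let $U$ be its projection onto the second factor. Then $|(0,x_2^*)|_A=|x_2^*|_U$, so $\eta_{A,U}\ge1$. Thus (c) fails. □

*Remark 4.* In contrast with the Banach case, reflexivity is not sufficient. There is a Fréchet–Montel space with quotient $\ell_1$ [15, §27]. For all large $q$, its local Banach space $X_q$ maps onto $\ell_1$ and so is not Asplund. By Theorem 3, the extended extremal principle fails in this reflexive space.

## 6 Examples

The first example illustrates the phenomenon discovered by Klee [10] and explains the completions in (1).

**1.** In $\mathbb R^{\mathbb N}$, define recursively $g_1(x)=x_1$ and $g_{k+1}(x)=x_{k+1}-1/g_k(x)$ as long as $g_k(x)>0$. Put
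$$\Omega=\{x:g_k(x)>0\text{ for all }k\}.$$
The functions $g_k$ are concave, so $\Omega$ is convex. It is closed, because $1/g_k(x)<x_{k+1}$ keeps $g_k$ away from zero along a convergent sequence in $\Omega$.

Its projection onto the first $k$ coordinates is open for every $k$. Continuous functionals depend on finitely many coordinates, so $\Omega$ has no nonzero normal in the sense of convex analysis at any of its points. Yet $\Omega$ has empty interior, and the pair $\Omega,\{x^\circ\}$ is locally extremal at every $x^\circ\in\Omega$.

By Eidelheit's theorem [15, §26], every nonnormable Fréchet space has $\mathbb R^{\mathbb N}$ as a quotient. Taking preimages gives such a set in each of them.

The remaining examples show that weak stationarity cannot be tested in the local Banach spaces one at a time.

**2.** In $X=(\mathbb R^2)^{\mathbb N}$, let $x^\circ=0$ and
$$\Omega_1=\{(s_j,t_j)_j:t_j=e^{s_j}-1\text{ for all }j\},\qquad\Omega_2=\{(s_j,t_j)_j:t_j=0\text{ for all }j\}.$$
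In each local Banach space $(\mathbb R^2)^k$ the images are transversal smooth manifolds, so they are not weakly stationary. In $X$ the pair is locally extremal: changing one coordinate $t_j$ of $\Omega_2$ by $-1$ separates the sets, and these shifts tend to zero as $j\to\infty$.

The normals predicted by Corollary 1.2 are explicit. Given $p$, take $j$ beyond the coordinates on which $p$ depends. Use the point of $\Omega_1$ with $s_j=-M$ and all other $s_i=0$. In the $j$th plane take $x_1^*=(-e^{-M},1)$ and $x_2^*=(0,-1)$. Their sum tends strongly to zero as $M\to\infty$. At the same time, $\langle x_1^*,a_1\rangle=1$ for the fixed vector $a_1=((0,1),(0,1),\dots)$.

**3.** Let $\Sigma$ be the real Fréchet space of complex sequences $z$ with $\|z\|_k^2=\sum_jj^{2k}|z_j|^2<\infty$ for all $k$. Put $\varphi(\zeta)=\zeta^2/|\zeta|$ and $\varphi(0)=0$. In $X=\Sigma\times\Sigma$ consider
$$\Omega_1=\{(z,w):w_j=\varphi(z_j)/j\text{ for all }j\},\qquad\Omega_2=\Sigma\times\{0\}.$$
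In the $k$th local Banach space, every point of the closure of $\Omega_1$ satisfies $\|w\|_{k+1}<\infty$. An arbitrarily small shift $(0,c)$ with $\|c\|_{k+1}=\infty$ therefore separates the closures. So they are locally extremal at zero for every $k$.

In $X$ the system is not weakly stationary. Halving angles shows that for all $\zeta,\gamma\in\mathbb C$ there is $\zeta'$ with $\varphi(\zeta')=\varphi(\zeta)+\gamma$ and $|\zeta'-\zeta|\le|\gamma|$. Given $\omega_1=(z,w)\in\Omega_1$, $\omega_2\in\Omega_2$ and shifts $a_1=(b,c)$, $a_2=(b',c')$, apply this with $\zeta=z_j$ and $\gamma=j(c_j-c_j')$ to obtain $z'\in\Sigma$. Then
$$x=(z'-z-b,\,-c')\in\bigcap_{i=1}^2(\Omega_i-\omega_i-a_i),\qquad\|x\|_k\le3\max_i\|a_i\|_{k+1}\quad\text{for all }k.$$
Hence for every disk $A$ there is a disk $U$ with $\hat\theta_{A,U}\ge1$.

## References

1. H. T. Bui and A. Y. Kruger, *Extremality, stationarity and generalized separation of collections of sets*, J. Optim. Theory Appl. **182** (2019), 211–264.
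2. F. H. Clarke and Yu. S. Ledyaev, *Mean value inequalities in Hilbert space*, Trans. Amer. Math. Soc. **344** (1994), 307–324.
3. N. D. Cuong and A. Y. Kruger, *Generalized separation of collections of sets*, arXiv:2412.05336.
4. N. D. Cuong, A. Y. Kruger, and N. H. Thao, *Sequential extremal principle: refinements and applications*, arXiv:2609.11232.
5. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.
6. I. Ekeland, *An inverse function theorem in Fréchet spaces*, Ann. Inst. H. Poincaré Anal. Non Linéaire **28** (2011), 91–105.
7. M. Fabian, *Gâteaux Differentiability of Convex Functions and Topology: Weak Asplund Spaces*, Wiley, New York, 1997.
8. R. S. Hamilton, *The inverse function theorem of Nash and Moser*, Bull. Amer. Math. Soc. **7** (1982), 65–222.
9. M. Ivanov and N. Zlateva, *Surjectivity in Fréchet spaces*, J. Optim. Theory Appl. **182** (2019), 265–284.
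10. V. Klee, *On a question of Bishop and Phelps*, Amer. J. Math. **85** (1963), 95–98.
11. A. Y. Kruger, *Weak stationarity: eliminating the gap between necessary and sufficient conditions*, Optimization **53** (2004), 147–164.
12. A. Y. Kruger, *Stationarity and regularity of set systems*, Pac. J. Optim. **1** (2005), 101–126.
13. A. Y. Kruger and M. A. López, *Stationarity and regularity of infinite collections of sets*, J. Optim. Theory Appl. **154** (2012), 339–369.
14. A. Y. Kruger and B. S. Mordukhovich, *Extremal points and the Euler equation in nonsmooth optimization*, Dokl. Akad. Nauk BSSR **24** (1980), no. 8, 684–687, in Russian.
15. R. Meise and D. Vogt, *Introduction to Functional Analysis*, Clarendon Press, Oxford, 1997.
16. B. S. Mordukhovich and N. M. Nam, *Extremality of convex sets with some applications*, Optim. Lett. **11** (2017), 1201–1215.
17. B. S. Mordukhovich and Y. Shao, *Extremal characterizations of Asplund spaces*, Proc. Amer. Math. Soc. **124** (1996), 197–205.
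18. H. V. Ngai and M. Théra, *Ekeland's inverse function theorem in graded Fréchet spaces revisited for multifunctions*, J. Math. Anal. Appl. **457** (2018), 1403–1421.
19. V. Pták, *A quantitative refinement of the closed graph theorem*, Czechoslovak Math. J. **24** (1974), 503–506.
20. C. Stegall, *The Radon–Nikodým property in conjugate Banach spaces. II*, Trans. Amer. Math. Soc. **264** (1981), 507–519.
21. X. Y. Zheng and K. F. Ng, *A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization*, SIAM J. Optim. **21** (2011), 886–911.
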